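\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\def\argmin{\mathop{\rm argmin}}
\def\dist{\mathop{\rm dist}\nolimits}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf The Price of Selecting a Solution in Directed Networks:\\ No Rule Is Cheaper than the Least-Norm Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel models make the answer to a distributed convex problem well defined: a secondary objective, often the Euclidean norm, singles out one of many minimizers. Known methods for such models are slow, and one may hope that another secondary objective, or another way of breaking ties, would be cheaper. We show that none is. Consider smooth convex problems with growth of order $r\ge2$ and condition number $\kappa$, on any strongly connected digraph of diameter $D$. In high dimension, the smallest worst-case error that any selection rule and any protocol can achieve in $k$ rounds is of order $(D\sqrt\kappa/k)^{1/(r-1)}$. The least-norm rule, computed by accelerated iterative regularization, attains it. Thus, under quadratic growth, some minimizer can be found at a linear rate, but no canonical one can. The lower bound permits shared randomness, unlimited local computation, and rules that accept any point of a superpolynomially long list. It also shows that the answer of any fast protocol for linear inequalities must depend on which agent holds which inequality.
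\end{abstract}

\section{Introduction}\label{sec:intro}
We study the bilevel model of Yousefian~\cite{Y}, in which $m\ge2$ agents must solve
\begin{equation}\label{eq:bilevel}
\min_{x\in X}\ f(x)\triangleq\sum_{i=1}^m f_i(x),\qquad X\triangleq\argmin_{x\in\mathbb{R}^n}\ \sum_{i=1}^m g_i(x).
\end{equation}
Agent $i$ holds $f_i$ and $g_i$. Messages travel along the edges of a strongly connected digraph of diameter $D$. Write $g\triangleq\sum_ig_i$ and $g^*\triangleq\min g$. We fix $L,R>0$, $\kappa\ge32$ and $r\ge2$, and consider the following class of lower-level problems.

\begin{assumption}\label{as:g}
(a) Each $g_i$ is convex and differentiable with $\|\nabla g_i(0)\|\le LR$, and $g$ is $L$-smooth. (b) The set $X$ contains a point of norm at most $R$. (c) Whenever $\dist(x,X)\le R$,
\begin{equation}\label{eq:growth}
g(x)-g^*\ge \frac{LR^2}{\kappa}\left(\frac{\dist(x,X)}{R}\right)^{r}.
\end{equation}
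\end{assumption}

Condition (c) is a H\"olderian error bound, and $r=2$ is quadratic growth.

A \emph{selection rule} is any map $S$ that assigns to every nonempty closed convex set $X$ a point $S(X)\in X$. Each strongly convex $f$ defines such a rule through \eqref{eq:bilevel}. In general we require no continuity, symmetry or variational description of $S$.

\noindent\textbf{Two settings in which the rule is a design choice:} The special cases of \eqref{eq:bilevel} treated in \cite{Y} both lead to the question of this paper.

\noindent(i) \emph{Constraints spread over a network.} The agents hold linear constraints and $g_i$ penalizes their violation. Even if the agents have no preference among feasible points, one wants the answer to be a property of the constraints. It should not change when a constraint is moved from one agent to another.

\noindent(ii) \emph{Problems without strong convexity.} Here only $g$ is given, and \cite{Y} adds $f(x)=\|x\|^2$ to obtain a definite limit. Any other rule would serve that purpose.

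In both settings the designer may choose the rule together with the algorithm. What is the cost of the cheapest pair?

\noindent\textbf{Existing theory on solution selection:} The method of \cite{Y} combines push-pull gradient tracking \cite{PushPull} with a vanishing regularization parameter. The approach has been extended to equilibrium selection \cite{Qiu} and federated learning \cite{Ebrahimi}, and accelerated in the centralized setting \cite{Samadi}. Under a H\"olderian error bound and for strongly convex $f$, Chen et al.~\cite{Chen} obtain $|f(x)-f(x^*)|\le\epsilon$ and $\dist(x,X)=\mathcal{O}(\epsilon)$ in $\tilde{\mathcal{O}}(\epsilon^{-(r-1)/2})$ iterations, where $x^*$ solves \eqref{eq:bilevel}. Song, Shi and Jiang~\cite{Song} determine the sharp order of the regularization error. Their sharpness statements concern the regularized minimizers and leave other algorithms open. Without an error bound, Zhang et al.~\cite{Zhang} construct pairs $(f,g)$ on which zero-respecting methods cannot approximate the bilevel optimal value.

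For single-level problems, lower bounds on communication rounds were proved under span-type restrictions in \cite{AS,Scaman}, and for low-dimensional linear programs in \cite{Assadi}.

Other work asks whether an algorithm has a canonical output. Dauber et al.~\cite{Dauber} show that the output of stochastic gradient descent cannot in general be explained by a regularizer. This is close in spirit to our question but concerns one algorithm. Reproducibility under inexact gradients or initialization is studied in \cite{Ahn,ZYKH}. Canonical outputs for discrete search problems are the subject of pseudodeterministic communication \cite{Goos}, and short lists of outputs that of list replicability \cite{Dixon}.

\noindent\textbf{Research gap and contributions:} A lower bound for a particular $f$ says nothing about other rules. Nor can a bound for all rules be inherited from the single-level problem, since for $r=2$ a point of $X$ can be found at a linear rate. To our knowledge, no earlier result excludes a rule that is computable at a linear rate as well. We prove that, for $k\ge D$ and in sufficiently high dimension,
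\begin{multline}\label{eq:main}
\inf_{\text{rule }S}\ \inf_{\text{protocol}}\ \sup_{\text{instance}}\ \E\|\hat x_k-S(X)\|\\
\asymp R\min\Big\{1,\big(D\sqrt\kappa/k\big)^{\frac1{r-1}}\Big\},
\end{multline}
where $\hat x_k$ is an agent's output after $k$ rounds. The implied constants are absolute, and the result holds on every strongly connected digraph (Theorem~\ref{thm:minimax}).

The main contribution is the lower bound (Theorem~\ref{thm:lower}), which is stronger than \eqref{eq:main} requires. It holds for linear inequalities, and for rules that inspect all the inequalities, use randomness, and accept any point of a long list. The upper bound is a network version of accelerated regularization. Up to a logarithm, its exponent is already implicit in \cite{Chen}, and we prove it to show tightness.

The difficulty is that the adversary does not choose the target, while feasible points are easy to find. We build a polyhedron in which every point encodes progress on a constant fraction of $N$ independent communication problems, with no requirement as to which ones. The same inequalities can be divided between two agents in $N$ ways, and each division makes just one of these problems hard. A feasible point is easy to find, because that problem can be skipped. A rule, however, must commit to its point without seeing the division.

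\noindent\textbf{Notation:} Norms are Euclidean, $[N]\triangleq\{1,\dots,N\}$, and $\Pi$ is the projection onto the unit ball. Entropy, denoted by $H$, uses natural logarithms. Constants in $\mathcal{O}(\cdot)$ are absolute unless stated otherwise.

\section{Protocols and algorithm outline}\label{sec:alg}
We first specify the methods and rules covered by the lower bound.

\begin{definition}[Protocols]\label{def:protocol}
The agents know the digraph, the parameters and the rule, and they share a random seed. In each round, every agent sends a message to each out-neighbor. The message is computed from its local data, the seed, and the messages received in earlier rounds. After $k$ rounds a designated agent outputs $\hat x_k$. The protocol has \emph{budget} $b\in\mathbb{N}$ if it is of one of two types:

\noindent(M1) Messages are strings of $b$ bits. Each agent knows its local data completely and has unlimited computing power.

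\noindent(M2) Messages are unrestricted. Agent $i$ accesses $g_i$ through at most $b$ exact value, gradient or proximal queries per round.
\end{definition}

There is no span condition in either type. The algorithm of \cite{Y} is of type (M2).

\begin{definition}[Pools, splits and $b$-rules]\label{def:rule}
A \emph{pool} $\mathcal{P}$ is a finite set of linear inequalities in $\mathbb{R}^n$ whose solution set $X(\mathcal{P})$ is nonempty. A \emph{split} gives each inequality to at least one agent. Let $X_i$ be the polyhedron defined by the inequalities of agent $i$, with $X_i=\mathbb{R}^n$ if there are none, and set
\begin{equation}\label{eq:penalty}
g_i(x)\triangleq\tfrac L4\dist(x,X_i)^2 .
\end{equation}
Then $\argmin g=X(\mathcal{P})$. Under (M1), an agent may also read its inequalities. The split is \emph{admissible} if Assumption~\ref{as:g} holds.

A \emph{$b$-rule} assigns to each pool a nonempty set $S(\mathcal{P})$ of at most $b$ points, each within distance $R/20$ of $X(\mathcal{P})$. It may depend on the seed, but not on the split.
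\end{definition}

Every selection rule defines a $1$-rule. For the upper bound we consider the rules given by the following objectives.

\begin{assumption}\label{as:f}
Each $f_i$ is convex and differentiable, and $f$ is $\mu$-strongly convex and $L_f$-smooth, with $\kappa_f\triangleq L_f/\mu$. The number $\bar R\ge R$ satisfies $\|x^*\|\le\bar R$, $\|\nabla f(x^*)\|\le\mu\bar R$ and $\|\nabla f_i(0)\|\le L_f\bar R$ for all $i$.
\end{assumption}

For the least-norm rule, $f_i(x)=\|x\|^2/(2m)$, we have $\kappa_f=1$ and may take $\bar R=R$.

Algorithm~\ref{alg} pulls points and pushes regularized gradients, as in \cite{Y}. It does so along two spanning trees, as in \cite{YouPu}, and uses Nesterov's momentum. It does not need to know $\kappa$ or $r$.

\begin{algorithm}
\caption{Accelerated iterative regularization on trees}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a root, shortest-path trees out of and into the root, and $z_0:=0$.
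\FOR{$s=1,2,\dots$}
\STATE $\lambda_s:=L/(4^s\mu)$, $L_s:=L+\lambda_sL_f$, $Q_s:=4^s+\kappa_f$, $M_s:=\lceil16\sqrt{Q_s}\rceil$, $x_0:=y_0:=z_{s-1}$.
\FOR{$\tau=1,\dots,M_s$}
\STATE The agents pull $y_{\tau-1}$ from the root ($D$ rounds).
\STATE They push partial sums to the root ($D$ rounds), which obtains $w_\tau:=\sum_i(\nabla g_i+\lambda_s\nabla f_i)(y_{\tau-1})$.
\STATE The root sets $x_\tau:=y_{\tau-1}-w_\tau/L_s$ and $y_\tau:=x_\tau+\frac{\tau-1}{\tau+2}(x_\tau-x_{\tau-1})$.
\ENDFOR
\STATE The agents pull $z_s:=x_{M_s}$ ($D$ rounds) and then adopt it as their estimate.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Preliminaries of the rate analysis}\label{sec:prelim}
Suppose $\delta\triangleq\dist(x,X)\ge\delta_0$ with $0<\delta_0\le R$. Apply \eqref{eq:growth} at distance $\delta_0$ from $X$ on the segment joining $x$ to its projection. By convexity,
\begin{equation}\label{eq:growth2}
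g(x)-g^*\ge\frac{LR\,\delta}{\kappa}\left(\frac{\delta_0}{R}\right)^{r-1}.
\end{equation}
This gives the following form of a standard estimate (cf.~\cite{Chen,Song}).

\begin{lemma}[Regularization error]\label{lem:bias}
Let Assumptions~\ref{as:g} and \ref{as:f} hold, let $x_s^*$ minimize $g+\lambda_sf$, and define $\beta_s\triangleq\big(2^{-s}\sqrt{\kappa\bar R/R}\big)^{1/(r-1)}$. Then $\|x_s^*-x^*\|\le2\bar R\min\{1,\beta_s\}$.
\end{lemma}
\begin{proof}
Let $e\triangleq\|x_s^*-x^*\|$ and $\delta\triangleq\dist(x_s^*,X)$. Since $\langle\nabla f(x^*),x-x^*\rangle\ge0$ on $X$, strong convexity gives $f(x_s^*)\ge f(x^*)-\mu\bar R\delta+\mu e^2/2$. Comparing $g+\lambda_sf$ at $x_s^*$ and $x^*$, we get
\begin{equation}\label{eq:bias}
g(x_s^*)-g^*+\lambda_s\mu e^2/2\le\lambda_s\mu\bar R\delta .
\end{equation}
Hence $e^2\le2\bar R\delta\le2\bar Re$, and so $e\le2\bar R$.

Now let $\beta_s<1$ and $\delta_0\triangleq R\beta_s^2$. If $\delta>\delta_0$, then \eqref{eq:growth2} gives $g(x_s^*)-g^*\ge4^{-s}L\bar R\delta=\lambda_s\mu\bar R\delta$. By \eqref{eq:bias} this forces $e=0$, a contradiction. Thus $\delta\le R\beta_s^2$ and $e^2\le2\bar R^2\beta_s^2$.
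\end{proof}

Next we construct the building block of the lower bound, which we call a \emph{slot}. Fix an even integer $h\ge8$ and an integer $W\ge2$. Consider the complete $W$-ary tree of depth $h$, whose nodes are the words over $[W]$ of length at most $h$. For a leaf $\ell$, let $\ell_i$ be its prefix of length $i$. Set
\[
\zeta\triangleq\tfrac1{100h},\qquad d\triangleq\lceil4\zeta^{-2}\ln(2W^h)\rceil .
\]
Attach a unit vector $c_v\in\mathbb{R}^d$ to each node $v$ so that $|\langle c_v,c_{v'}\rangle|\le\zeta$ for $v\ne v'$. Such vectors exist: there are at most $2W^h$ nodes, and two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ violate the bound with probability at most $2e^{-d\zeta^2/2}$.

\begin{definition}[A slot]\label{def:slot}
For each leaf $\ell$, define vectors in $\mathbb{R}^{hd}$ by
\begin{align*}
p_\ell&\triangleq h^{-1/2}(c_{\ell_1},c_{\ell_2},\dots,c_{\ell_h}),\\
a_\ell&\triangleq h^{1/2}(c_{\ell_1},-c_{\ell_2},c_{\ell_3},\dots,c_{\ell_{h-1}},0),\\
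q_\ell&\triangleq(2/h)^{1/2}(0,\dots,0,c_{\ell_{h/2+1}},\dots,c_{\ell_h}).
\end{align*}
The vectors $p_\ell$ and $q_\ell$ have unit norm. Let $K$ be the convex hull of all the $p_\ell$.

A \emph{pointer table} $\pi$ assigns a letter $\pi(v)\in[W]$ to each internal node $v$. A leaf is \emph{$\A$-consistent} if its path follows $\pi$ at all nodes of even depth, and \emph{$\B$-consistent} if it does so at all nodes of odd depth. Exactly one leaf $\ell^*$ is both. The $\A$-functions and the $\B$-functions of the slot are, respectively,
\begin{align*}
y&\mapsto\langle a_\ell,y\rangle &&(\ell\ \A\text{-consistent}),\\
y&\mapsto1-\langle a_\ell,y\rangle+\sqrt2\langle q_\ell,y\rangle &&(\ell\ \B\text{-consistent}).
\end{align*}
Let $\rho^\A$ and $\rho^\B$ be the pointwise minima of these two families, and let $\rho\triangleq\min\{\rho^\A,\rho^\B\}$.
\end{definition}

The $\A$-functions depend only on the pointers at even depths, and the $\B$-functions only on those at odd depths. Giving alternate links of a chain to two parties is a device used in \cite{AS}. The feature we need here is that the functions have slope of order $h$ and yet stay bounded on $K$, a polytope that does not depend on $\pi$.

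\begin{lemma}[Properties of a slot]\label{lem:slot}
(i) The functions $\rho^\A$ and $\rho^\B$ are concave and $2h$-Lipschitz. (ii) Each of them varies by at most $3$ over $K$. (iii) We have $\rho(p_{\ell^*})\ge0.99$. (iv) For all $y$, we have $\rho(y)\le\frac12+\langle q_{\ell^*},y\rangle/\sqrt2$.
\end{lemma}
\begin{proof}
\textbf{(i)} Both are minima of affine functions of slope at most $h+\sqrt2$.

\noindent\textbf{(ii)} Let the longest common prefix of two leaves $\ell,\ell'$ have length $e$. Set $\chi\triangleq1$ if $e$ is odd or $e=h$, and $\chi\triangleq0$ otherwise. Since $\langle a_\ell,p_{\ell'}\rangle=\sum_{i<h}(-1)^{i+1}\langle c_{\ell_i},c_{\ell'_i}\rangle$, we have
\begin{equation}\label{eq:chi}
|\langle a_\ell,p_{\ell'}\rangle-\chi|\le(h-1)\zeta .
\end{equation}
Also,
\begin{equation}\label{eq:qp}
\sqrt2\langle q_\ell,p_{\ell'}\rangle=\tfrac2h\textstyle\sum_{i>h/2}\langle c_{\ell_i},c_{\ell'_i}\rangle\in[-\zeta,1].
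\end{equation}
So all $\A$- and $\B$-functions take values in $[-h\zeta,2+h\zeta]$ at the points $p_{\ell'}$, and hence on $K$.

\noindent\textbf{(iii)} For $\ell=\ell^*$, both functions equal $1$ at $p_{\ell^*}$. Any other $\A$-consistent leaf leaves the path of $\ell^*$ at a node of odd depth, so $\chi=1$. Any other $\B$-consistent leaf leaves it at a node of even depth, so $\chi=0$. In both cases \eqref{eq:chi} and \eqref{eq:qp} give a value of at least $1-h\zeta$.

\noindent\textbf{(iv)} The function $\rho$ is at most the average of the $\A$-function and the $\B$-function of $\ell^*$.
\end{proof}

The next lemma says that a short conversation cannot produce a vector correlated with $q_{\ell^*}$. The first half of its proof is the usual pointer-chasing argument, which goes back to Nisan and Wigderson~\cite{NW}.

\begin{lemma}[Hardness of a slot]\label{lem:pointer}
Let $\pi$ be uniformly random. Alice knows its pointers at even depths and Bob those at odd depths. Following a deterministic protocol, they alternately send $M\le h/2-1$ messages of $\Lambda\ge1$ bits each, Bob first. A designated one of them then outputs $y$ with $\|y\|\le1$. If $W\ge100h^3(\Lambda+\ln W)$, then $\E\langle q_{\ell^*},y\rangle\le1/10$.
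\end{lemma}
\begin{proof}
Let $\sigma_i$ be the $i$th message, with $\sigma_{M+1}$ a constant, and let $v_i\triangleq\ell_i^*$. Define $F_i\triangleq(\sigma_1,v_1,\dots,\sigma_i,v_i)$, and let $F_i^-$ be the same list without $v_i$. Each entry is a function of the earlier entries and of one party's input. Therefore the two inputs are independent conditionally on $F_i$, and also conditionally on $F_i^-$.

Let $\varepsilon_i$ be the expected total variation distance between the law of $\pi(v_i)$ given $F_i$ and the uniform law. Then $\varepsilon_0=0$.

Fix $1\le i\le M+1$ and a value $\omega$ of $F_i^-$. For $u\in[W]$, let $\theta(u)$ be the total variation distance from uniform of the conditional law of $\pi(v_{i-1}u)$. The sender of $\sigma_i$ owns the pointers at depth $i$, and the other party owns $\pi(v_{i-1})$. By conditional independence, revealing $\sigma_i$ does not change the law of $\pi(v_{i-1})$ given $F_{i-1}$. Likewise, revealing $v_i$ afterwards does not change the law of the sender's input. Since $0\le\theta\le1$,
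\begin{align*}
\varepsilon_i&=\E\textstyle\sum_u\mathbb{P}\big(\pi(v_{i-1})=u\mid F_{i-1}\big)\,\theta(u)\\
&\le\varepsilon_{i-1}+\E\,\tfrac1W\textstyle\sum_u\theta(u).
\end{align*}
Pinsker's inequality and subadditivity of entropy give
\[
2\textstyle\sum_u\theta(u)^2\le H(\pi)-H(\pi\mid F_i^-=\omega).
\]
The mean of the right side is at most $H(F_i^-)\le\frac h2(\Lambda+\ln W)$. By Jensen's inequality,
\[
\varepsilon_i-\varepsilon_{i-1}\le\sqrt{\frac{h(\Lambda+\ln W)}{4W}}\le\frac1{20h}.
\]
Thus $\varepsilon_i\le1/40$ for all $i\le M+1$.

Choose $i\in\{M,M+1\}$ so that the party producing $y$ does not own the pointers at depth $i$. Given $F_i$, the output $y$ is independent of $\pi(v_i)$. For $u\in[W]$, let $\ell(u)$ maximize $\langle q_\ell,y\rangle$ among the leaves with prefix $v_iu$. The leaf $\ell^*$ has prefix $v_i\pi(v_i)$, and all these inner products lie in $[-1,1]$. Hence
\[
\E\langle q_{\ell^*},y\rangle\le2\varepsilon_i+\E\big\langle\tfrac1W\textstyle\sum_uq_{\ell(u)},y\big\rangle .
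\]
As $i\le h/2$, the leaves $\ell(u)$ have distinct prefixes at every depth greater than $h/2$. The unit vectors $q_{\ell(u)}$ therefore have pairwise inner products at most $\zeta$. Their average has norm at most $\sqrt{1/W+\zeta}\le1/20$, because $W\ge800$ and $\zeta\le1/800$. The claim follows.
\end{proof}

\section{Lower bounds and rate analysis}\label{sec:main}
We now assemble $T$ rows of $N$ slots each, where
\begin{equation}\label{eq:N}
N\triangleq\Big\lceil60\max\big\{1,(15h/\sqrt\kappa)^{2/(r-1)}\big\}\Big\rceil .
\end{equation}
One row suffices for single-valued rules. Further rows are needed only for lists.

Slot $(t,j)\in[T]\times[N]$ has its own pointer table, its own functions $\rho_{tj}^\A,\rho_{tj}^\B,\rho_{tj}$, and its own block of variables $x_{tj}\in\mathbb{R}^{hd}$. We write $p_{tj}$ and $q_{tj}$ for its vectors $p_{\ell^*}$ and $q_{\ell^*}$. The blocks occupy $n_0\triangleq TNhd$ coordinates. If $n>n_0$, the remaining coordinates are left unconstrained.

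Dilating all the polyhedra multiplies $R$ and all distances by the same factor and leaves $L,\kappa,r$ unchanged. In the lower bound we may therefore assume $R=\sqrt{TN}$.

\begin{definition}[The hard pool and its splits]\label{def:pool}
The pool $\mathcal{P}$ has two kinds of inequalities. The \emph{public} ones express $x_{tj}\in K$ for all $t,j$. The \emph{private} ones are
\begin{equation}\label{eq:private}
\textstyle\sum_{j=1}^N\varphi_j(x_{tj})\ge 3N/4,
\end{equation}
for every row $t$ and every choice of $\varphi_1,\dots,\varphi_N$ in which $\varphi_j$ is an $\A$-function or a $\B$-function of slot $(t,j)$.

Fix agents $\A$ and $\B$ such that the directed distance from $\A$ to $\B$ is $D$. Each $\mathbf{j}=(j_1,\dots,j_T)\in[N]^T$ defines a split. Both $\A$ and $\B$ receive the public inequalities. Inequality \eqref{eq:private} goes to $\A$ if $\varphi_{j_t}$ is an $\A$-function, and to $\B$ if it is a $\B$-function. The other agents receive nothing.
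\end{definition}

The pool does not depend on $\mathbf{j}$. Apart from the unconstrained coordinates, its solution set $X$ is the product over $t$ of
\[
Y_t\triangleq\big\{y\in K^N:\textstyle\sum_j\rho_{tj}(y_j)\ge3N/4\big\}.
\]
Similarly, $X_\A$ is the product of the sets $Y_t^\A$ obtained by replacing $\rho_{tj_t}$ with $\rho_{tj_t}^\A$, and $X_\B$ is the product of the analogous sets $Y_t^\B$.

\begin{proposition}\label{prop:admissible}
For all pointer tables and all $\mathbf{j}$, the split in Definition~\ref{def:pool} is admissible.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:slot}(iii), the point with blocks $p_{tj}$ and zeros elsewhere lies in $X$. It has norm $R$. The functions $g_\A$ and $g_\B$ are convex and $L/2$-smooth, and they are minimized at this point. Parts (a) and (b) of Assumption~\ref{as:g} follow.

For part (c), first fix a row and drop its index. Let $j$ be the slot chosen by the split in this row. Given $y$, let $u$ and $v$ be its projections onto $Y^\A$ and $Y^\B$, and set
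\[
\Delta\triangleq\|y-u\|+\|y-v\|,\qquad\nu\triangleq\min\{3,2h\Delta\}.
\]
Let $\Sigma(u)\triangleq\sum_{l\ne j}\rho_l(u_l)$. Suppose that $\Sigma(u)\ge\Sigma(v)$, the other case being symmetric. We have $\Sigma(u)+\rho_j^\A(u_j)\ge3N/4$. By Lemma~\ref{lem:slot}(i) and (ii), we also have
\[
\Sigma(u)+\rho_j^\B(u_j)\ge\Sigma(v)+\rho_j^\B(v_j)-\nu\ge3N/4-\nu .
\]
Therefore $\sum_l\rho_l(u_l)\ge3N/4-\nu$.

We repair this violation by moving toward a strictly feasible point, as in \cite{Robinson}. The point $p\triangleq(p_1,\dots,p_N)$ satisfies $\sum_l\rho_l(p_l)\ge3N/4+N/5$. By concavity, $(1-\theta)u+\theta p\in Y$ for $\theta\triangleq\nu/(\nu+N/5)\le5\nu/N$. Since $\|u-p\|\le2\sqrt N$,
\begin{equation}\label{eq:row}
\dist(y,Y)\le\Delta+\tfrac{10}{\sqrt N}\min\{3,2h\Delta\}.
\end{equation}

Now take $x\in\mathbb{R}^n$ with $\delta\triangleq\dist(x,X)\le R$. Let $\Delta_t$ be the value of $\Delta$ in row $t$, and let $\bar\Delta\triangleq(\sum_t\Delta_t^2)^{1/2}$. Then $g^*=0$ and $g(x)\ge L\bar\Delta^2/8$, so it suffices to show
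\begin{equation}\label{eq:goal}
8\delta^2(\delta/R)^{r-2}\le\kappa\bar\Delta^2 .
\end{equation}
By \eqref{eq:row}, the triangle inequality in $\mathbb{R}^T$, and $R=\sqrt{TN}$,
\[
\delta\le\bar\Delta+\min\big\{30R/N,\ 20h\bar\Delta/\sqrt N\big\}.
\]
If $\delta\le2\bar\Delta$, then \eqref{eq:goal} follows from $\kappa\ge32$. Otherwise $\delta\le60R/N$ and $\delta\le40h\bar\Delta/\sqrt N$. The left side of \eqref{eq:goal} is then at most
\[
\frac{12800h^2\bar\Delta^2}{N}\Big(\frac{60}N\Big)^{r-2}\le(15h)^2\Big(\frac{60}N\Big)^{r-1}\bar\Delta^2,
\]
and this is at most $\kappa\bar\Delta^2$ by \eqref{eq:N}.
\end{proof}

We measure progress in slot $(t,j)$ by
\[
\psi_{tj}(x)\triangleq\langle q_{tj},\Pi(x_{tj})\rangle\in[-1,1].
\]
This is a $1$-Lipschitz function of the block $x_{tj}$. The next result shows that a protocol makes little progress in the slots chosen by the split. It uses a two-party simulation of the network in the manner of \cite{Tiwari}.

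\begin{proposition}\label{prop:network}
Consider a protocol with $k$ rounds and budget $b$. Let $J\triangleq\lceil k/D\rceil$ and $h\triangleq8J$, and suppose that
\begin{equation}\label{eq:W}
W\ge100h^3\big(mDb\,n_0^2+\ln W\big).
\end{equation}
Let the pointer tables be independent and uniform, and run the protocol on a fixed split $\mathbf{j}$. Then $\E\,\psi_{tj_t}(\hat x_k)\le1/10$ for every row $t$.
\end{proposition}
\begin{proof}
Fix the seed and all tables except that of slot $(t,j_t)$. Give the pointers of this table at even depths to Alice and those at odd depths to Bob. Alice then knows the data of agent $\A$, Bob knows the data of $\B$, and both know the data of all other agents.

Divide the rounds into $J$ epochs of at most $D$ rounds. Suppose that at the start of an epoch both parties know all messages sent so far and, under (M2), all query answers so far.

We claim that Bob can compute what every agent at distance at least $u$ from $\A$ does in the first $u$ rounds of the epoch. For $u=1$ this is clear. The induction step holds because every in-neighbor of an agent at distance at least $u+1$ is at distance at least $u$. In particular, Bob can simulate $\B$ for the whole epoch.

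Under (M1), Bob sends Alice the messages that $\B$ sends in the epoch. She can then simulate all other agents, and she replies with the messages of $\A$. Bob can now complete the simulation too. Each transmission has at most $mDb$ bits.

Under (M2), the parties transmit short certificates for the query answers. By \eqref{eq:penalty}, the value, gradient and proximal map of $g_\B$ at $x$ are determined by $x$ and its projection $x'$ onto $X_\B$. By the optimality conditions and Carath\'eodory's theorem, $x-x'$ is a nonnegative combination of the outer normals of at most $n_0$ inequalities of $\B$ that are active at $x'$. So $x'$ is also the projection of $x$ onto the polyhedron defined by the public inequalities and at most $n_0$ private ones.

A private inequality can be named, without reference to the tables, with $\lceil\log_2(T(2W^h)^N)\rceil\le n_0$ bits. Thus $n_0^2$ bits determine an answer exactly, once the query is known. Bob sends these certificates for the at most $Db$ queries that $\B$ makes in the epoch. Each query is determined by earlier messages and answers, so Alice can replay the epoch in order. She replies with the certificates for $\A$, and Bob does the same replay.

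In both cases the whole run is simulated with $2J\le h/2-1$ messages, padded to $\Lambda\triangleq mDb\,n_0^2$ bits, and Bob speaks first. At the end, one fixed party can compute $\hat x_k$. Apply Lemma~\ref{lem:pointer} to the projection onto the unit ball of block $(t,j_t)$ of $\hat x_k$, and average over what was fixed.
\end{proof}

We can now prove the main result. Define
\begin{equation}\label{eq:eta}
\eta_k\triangleq\frac R{64}\min\bigg\{1,\Big(\frac{\sqrt\kappa}{120\lceil k/D\rceil}\Big)^{\frac1{r-1}}\bigg\}.
\end{equation}

\begin{theorem}[Lower bound for every rule]\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $k,b\ge1$, $J\triangleq\lceil k/D\rceil$, and
\begin{equation}\label{eq:dim}
n\ge C_0J^6\ln^2(Jmb).
\end{equation}
For every $b$-rule $S$ and every protocol with $k$ rounds and budget $b$, there are a pool $\mathcal{P}$ in $\mathbb{R}^n$ and an admissible split of it on which
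\[
\E\dist\big(\hat x_k,S(\mathcal{P})\big)>\eta_k .
\]
\end{theorem}
\begin{proof}
We first choose the parameters. Set $h\triangleq8J$ and $T\triangleq\lceil800\ln(2b)\rceil$. Since $N=\mathcal{O}(h^2)$ and $d=\mathcal{O}(h^3\ln W)$, we have $n_0=\mathcal{O}(h^6\ln(2b)\ln W)$. Take $W\triangleq(hmb)^c$ for an integer $c$. As $D<m$, the right side of \eqref{eq:W} is at most $c^2(hmb)^{\mathcal{O}(1)}$. So \eqref{eq:W} holds for a large absolute $c$. Then \eqref{eq:dim} gives $n\ge n_0$ for a large absolute $C_0$.

Draw the pointer tables and $\mathbf{j}\in[N]^T$ uniformly, independently of each other and of the seed. Define
\[
\Psi_{\mathbf{j}}(x)\triangleq\frac1T\sum_t\psi_{tj_t}(x),\qquad
\bar\Psi(x)\triangleq\frac1{TN}\sum_{t,j}\psi_{tj}(x).
\]
By the Cauchy--Schwarz inequality, $\Psi_{\mathbf{j}}$ is $T^{-1/2}$-Lipschitz and $\bar\Psi$ is $R^{-1}$-Lipschitz. Proposition~\ref{prop:network} gives
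\begin{equation}\label{eq:alg}
\E\,\Psi_{\mathbf{j}}(\hat x_k)\le0.1 .
\end{equation}

Next we bound $\Psi_{\mathbf{j}}$ from below on the list. If $x\in X$, all its blocks lie in the unit ball. Lemma~\ref{lem:slot}(iv) and the definition of $Y_t$ then give $3/4\le1/2+\bar\Psi(x)/\sqrt2$, so $\bar\Psi(x)\ge0.35$. Every $z\in S(\mathcal{P})$ is within $R/20$ of $X$, and hence $\bar\Psi(z)\ge0.3$.

Condition on the tables and the seed. This fixes $S(\mathcal{P})$, while $\mathbf{j}$ remains uniform. For each $z$ in the list, $\Psi_{\mathbf{j}}(z)$ is an average of $T$ independent variables in $[-1,1]$, with mean $\bar\Psi(z)$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $1/T$. The maximal inequality for at most $b$ such variables gives
\begin{equation}\label{eq:list}
\E\min_{z\in S(\mathcal{P})}\Psi_{\mathbf{j}}(z)\ge0.3-\sqrt{2\ln(b)/T}\ge0.25 .
\end{equation}

From \eqref{eq:alg}, \eqref{eq:list} and the Lipschitz bound on $\Psi_{\mathbf{j}}$,
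\[
\E\dist\big(\hat x_k,S(\mathcal{P})\big)\ge0.15\sqrt T>\frac R{8\sqrt N}.
\]
By \eqref{eq:N}, $\sqrt N\le8\max\{1,(120J/\sqrt\kappa)^{1/(r-1)}\}$, so the last quantity is at least $\eta_k$. Some fixed choice of the tables and of $\mathbf{j}$ attains at least the average, and its split is admissible by Proposition~\ref{prop:admissible}.
\end{proof}

We turn to the matching upper bound.

\begin{proposition}\label{prop:upper}
Let Assumptions~\ref{as:g} and \ref{as:f} hold. After any number $k\ge1$ of rounds of Algorithm~\ref{alg}, the estimate of every agent satisfies
\[
\|\hat x_k-x^*\|\le5\bar R\Big(152\,D\sqrt{\kappa\kappa_f\bar R/R}\,\big/\,k\Big)^{\frac1{r-1}}.
\]
The algorithm has budget $1$ under (M2). With rounded messages, it satisfies the same bound under (M1) with budget $\mathcal{O}(n\ln(mnk\kappa_f\bar R/R))$.
\end{proposition}
\begin{proof}
We use the following result \cite[Proposition 2]{Schmidt}. Suppose that the inner loop is applied to a convex $L_s$-smooth function $G$ with minimizer $\bar x$, and that the gradient at step $u$ has error $\xi_u$. Then
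\[
G(x_\tau)-G(\bar x)\le\frac{2L_s}{(\tau+1)^2}\Big(\|x_0-\bar x\|+\frac2{L_s}\sum_{u\le\tau}u\|\xi_u\|\Big)^2 .
\]
Take $G=g+\lambda_sf$, which is $(L_s/Q_s)$-strongly convex. Allow errors $\|\xi_u\|\le L_s\gamma_s$, where $\gamma_s\triangleq2^{-s}R/(M_s(M_s+1))$. For $1\le\tau\le M_s$ we obtain
\begin{equation}\label{eq:inner}
\|x_\tau-x_s^*\|\le\frac{2\sqrt{Q_s}}{\tau+1}\big(\|z_{s-1}-x_s^*\|+2^{-s}R\big).
\end{equation}
At $\tau=M_s$ the leading factor is at most $1/8$. With $e_s\triangleq\|z_s-x^*\|$, Lemma~\ref{lem:bias} gives
\[
e_s\le\tfrac18e_{s-1}+\tfrac94\bar R\min\{1,\beta_s\}+\tfrac182^{-s}R .
\]
We have $e_0\le\bar R$, $\beta_s\ge2^{-s}$ and $\beta_{s-1}\le2\beta_s$. By induction, $e_s\le4\bar R\beta_s$ and $e_s\le3\bar R$.

Stage $s$ takes $(2M_s+1)D\le38\cdot2^s\sqrt{\kappa_f}D$ rounds. If exactly $s\ge0$ stages are complete after $k$ rounds, then $k<152\cdot2^s\sqrt{\kappa_f}D$. Allow a further error of $2^{-s}R$ in transmitting $z_s$. The agents' error is then at most $5\bar R\beta_s$, which gives the stated bound.

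Under (M1), round the transmitted points of stage $s$ to a grid with error at most $\gamma_s/m$. Round the $m-1$ partial sums with error at most $L_s\gamma_s/m$ each. The total gradient error is then at most $L_s\gamma_s$.

It remains to count bits. By \eqref{eq:inner}, transmitted points have norm $\mathcal{O}(\bar R\sqrt{Q_s})$. Each $g_i+\lambda_sf_i$ is $L_s$-smooth, because these functions are convex and their sum is $L_s$-smooth. The partial sums therefore have norm $\mathcal{O}(mL_s\bar R\sqrt{Q_s})$. Only stages with $2^s=\mathcal{O}(k)$ are started, so $\mathcal{O}(\ln(mnk\kappa_f\bar R/R))$ bits per coordinate suffice.
\end{proof}

\begin{theorem}[The least-norm rule is optimal]\label{thm:minimax}
Let $k\ge D$ and let \eqref{eq:dim} hold. Consider either protocols of type (M2) with budget $b\ge1$, or protocols of type (M1) with budget $b\ge C_1n\ln(mnk)$, where $C_1$ is a large absolute constant. Then \eqref{eq:main} holds with absolute constants, the supremum being over all instances satisfying Assumption~\ref{as:g}. The least-norm rule attains this order.
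\end{theorem}
\begin{proof}
Let $\Theta_k$ be the right side of \eqref{eq:main}. A selection rule defines a $b$-rule, and $\lceil k/D\rceil\le2k/D$. So Theorem~\ref{thm:lower} gives the lower bound $\eta_k\ge\Theta_k/(64\cdot240)$.

For the least-norm rule, the output $0$ has error at most $R$, and Proposition~\ref{prop:upper} applies with $\kappa_f=1$ and $\bar R=R$. The better of these two protocols has error at most $760\,\Theta_k$.
\end{proof}

The requirements on $b$ and $n$ are compatible for all large $n$, since $b$ enters \eqref{eq:dim} only through a logarithm. We now state the consequences for the model \eqref{eq:bilevel} and for the two settings of Section~\ref{sec:intro}.

\begin{corollary}[No upper-level objective is easy]\label{cor:f}
Let \eqref{eq:dim} hold. Let $f:\mathbb{R}^n\to\mathbb{R}$ be any function, convex or not, with at least one and at most $b$ minimizers on every nonempty polyhedron. Consider any protocol with $k$ rounds and budget $b$, in which all agents may know $f$. For some lower level satisfying Assumption~\ref{as:g}, its output has expected distance greater than $\eta_k$ from the solution set of \eqref{eq:bilevel}.
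\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $S(\mathcal{P})\triangleq\argmin_{X(\mathcal{P})}f$.
\end{proof}

In particular, for each individual $f$ as in Assumption~\ref{as:f}, the rate of Algorithm~\ref{alg} for $k\ge D\sqrt\kappa$ is optimal up to a factor depending only on $\kappa_f$ and $\bar R/R$.

The next statement mentions no rule. It says that a protocol which is even roughly feasible must give many different answers to one and the same system of inequalities.

\begin{corollary}[The answer depends on the split]\label{cor:split}
Let \eqref{eq:dim} hold. Consider a deterministic protocol with $k$ rounds and budget $b$ whose output is within $R/20$ of the feasible set on every admissible split. Then some pool has $b+1$ admissible splits whose outputs are pairwise more than $\eta_k$ apart.
\end{corollary}
\begin{proof}
Suppose not. For each pool with an admissible split, consider the outputs on all its admissible splits. Let $S(\mathcal{P})$ be a maximal subset of them whose points are pairwise more than $\eta_k$ apart. For other pools, choose any feasible point. This defines a $b$-rule. By maximality, the output on every admissible split is within $\eta_k$ of $S(\mathcal{P})$, contradicting Theorem~\ref{thm:lower}.
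\end{proof}

\begin{corollary}[Finding versus selecting]\label{cor:gap}
Consider protocols of type (M2) with a fixed budget, and guarantees that hold in every dimension.

\noindent(a) If Assumption~\ref{as:g}(c) is dropped, no selection rule can be computed with expected error at most $R/64$ in any fixed number of rounds.

\noindent(b) Under Assumption~\ref{as:g}, the numbers of rounds needed to come within distance $\epsilon$ are as follows, as $\epsilon/R\to0$ and with constants depending only on $r$:
\begin{center}\small
\begin{tabular}{c|c|c}
 & the set $X$ & the cheapest rule\\ \hline
$r=2$ & $\mathcal{O}\big(D\sqrt\kappa\ln\frac R\epsilon\big)$ & $\Theta\big(D\sqrt\kappa\,\frac R\epsilon\big)$\\[2pt]
$r>2$ & $\mathcal{O}\big(D\sqrt\kappa(\frac R\epsilon)^{\frac{r-2}2}\big)$ & $\Theta\big(D\sqrt\kappa(\frac R\epsilon)^{r-1}\big)$
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
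\textbf{(a)} Apply Theorem~\ref{thm:lower} with $r=2$ and $\kappa=(120k)^2$.

\noindent\textbf{(b)} The last column follows from Theorem~\ref{thm:lower} and Proposition~\ref{prop:upper}. The middle column is the classical restart bound \cite{Roulet}, which we recall. Start within distance $\delta\le R$ of $X$ and run $\lceil\sqrt{8\kappa}(2R/\delta)^{(r-2)/2}\rceil$ accelerated steps on $g$, at $2D$ rounds each. The resulting gap is at most $(LR^2/\kappa)(\delta/(2R))^r$. By \eqref{eq:growth2}, the new distance is at most $\delta/2$. Summing over $\delta=R,R/2,\dots$ gives the claim.
\end{proof}

Part (a) bears on \cite[Corollary 2(b)]{Y}, which states a rate for the distance to the least-norm solution without a growth condition. No such rate can hold with a constant and a starting index that depend only on $L$, $R$ and the network, whichever algorithm or regularizer is used.

\begin{remark}[Fast methods have no implicit regularizer]
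A single machine that makes $k$ value and gradient queries to $g$ can be simulated in $k$ rounds by two agents with $D=1$. So Theorem~\ref{thm:lower} also applies to all centralized first-order methods. Suppose that the iterates of such a method converge to a minimizer at a rate $o(k^{-1/(r-1)})$, uniformly over Assumption~\ref{as:g} and over $n$. Then its limit cannot be a function of $X$. In particular, the limit is not always the unique minimizer over $X$ of some fixed regularizer.
\end{remark}

\begin{remark}[Scope of the results]
The lower bound is a high-dimensional statement, and we have not optimized \eqref{eq:dim}. The hard pools contain exponentially many inequalities. They are placed on two agents, which is why $L$ is taken to be the smoothness constant of the sum $g$.

Two features of the setting are necessary. First, inequalities cannot be replaced by equations. With equations only, gradient methods started at the origin stay in the row space and reach the least-norm solution at a linear rate. Second, some lower threshold on $\kappa$ is needed. For $r=\kappa=2$ we have $g-g^*=\frac L2\dist(\cdot,X)^2$ within distance $R$ of $X$, and one gradient at the origin reveals the least-norm solution.
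\end{remark}

\end{document}
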